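\documentclass[12pt]{amsart}

\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{parskip}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ringpicture}[3]{%
\begin{tikzpicture}[scale=0.85, vertex/.style={circle,draw,inner sep=2pt}]
\foreach \s/\cv/\cb in {#1}
{
  \node[vertex,fill=\cv] (v\s) at (1.35*\s,0) {};
  \node[vertex,fill=\cb] (x\s) at (1.35*\s-0.42,1.35) {};
  \node[vertex,fill=\cb] (y\s) at (1.35*\s+0.42,1.35) {};
  \node[vertex,fill=\cb] (z\s) at (1.35*\s,0.9) {};
  \node at (1.35*\s,-0.55) {$v_{\s}$};
  \draw (x\s) -- (y\s) -- (z\s) -- (x\s) -- (v\s) -- (y\s);
  \draw (v\s) -- (z\s);
}
\draw (v0) -- (v1) -- (v2) -- (v3) -- (v4) -- (v5);
\draw[dashed] (v0) -- (-0.7,0);
\draw[dashed] (v5) -- (7.45,0);
\draw (v#2) circle (0.24);
\draw (v#3) circle (0.24);
\end{tikzpicture}}

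\title{A Short Proof of Long Periods in the Power Index Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the power index process, each vertex of a graph repeatedly copies the vote of the most powerful vertex in its closed neighbourhood.
A theorem of Barrett, Duffy and Nowakowski states that, for each win condition in $\left[\frac12,1\right)$, arbitrarily long periods occur on graphs containing any prescribed induced subgraph.
Their argument goes through the cellular automaton Rule 90.
We give a direct proof by exhibiting a configuration that one round of the process rotates by one step.
The construction gives a connected graph and any chosen period $n \geq 6$.
\end{abstract}

\maketitle

\section{Introduction and Definitions}

When voters imitate their most successful neighbours, the opinions in a network need not settle.
Deterministic imitation has been studied mostly in evolutionary game theory, where success is the payoff from a game played along the edges \cite{ES18,N06,NM92}.
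Barrett, Duffy and Nowakowski \cite{BDN18} instead measure success by a local form of the Shapley-Shubik power index \cite{SS54}, under which a voter is powerful when they belong to a small winning side.
In this note we give a short proof of their main theorem, that the resulting process can have arbitrarily long periods.

We use the definitions of \cite{BDN18}. All graphs are finite and simple.
A \emph{configuration} of a graph $G$ gives each vertex one of two \emph{strategies}, making it a \emph{collaborator} or a \emph{defector}.
We write $N[v]$ for the closed neighbourhood of $v$.
Fix a \emph{win condition} $w \in \left[\frac12,1\right)$.
The collaborators \emph{win at $v$} if their proportion in $N[v]$ is greater than $w$. Otherwise the defectors win at $v$.
The \emph{power} of $v$ is
\[
p(v) = \begin{cases}
1/s(v) & \mbox{if the side of $v$ wins at $v$,}\\
0 & \mbox{otherwise,}
\end{cases}
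\]
where $s(v)$ is the number of vertices of $N[v]$ with the same strategy as $v$.

The \emph{$w$-power index process} produces configurations $C_1, C_2, \dots$ from an \emph{initial configuration} $C_0$.
To pass from $C_t$ to $C_{t+1}$, every vertex $v$ looks at the vertices of $N[v]$ whose power in $C_t$ is greatest.
If they all have the same strategy, then $v$ adopts it. If not, then $v$ keeps its own.
There are finitely many configurations, so there is a least $\ell \geq 1$ such that $C_t = C_{t+\ell}$ for some $t$.
The process becomes \emph{stable} if $\ell = 1$, and \emph{periodic with period $\ell$} if $\ell > 1$.

Theorem 3.6 of \cite{BDN18} states that for every $w$, every positive integer $k$ and every graph $S$, a period of at least $k$ occurs on some graph with $S$ as an induced subgraph.
The argument there is given for $w = \frac12$.
A case analysis shows that a circular ladder with pendant triangles simulates Rule 90, long periods are deduced from those of Rule 90 on suitable rings, and $S$ is then attached without disturbing the simulation.
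The computation of the periods of Rule 90 and the extension to other values of $w$ are left to the reader.

Our proof needs no cellular automaton and no separate argument for $S$ or for $w$.
In Section \ref{sec:prelim} we describe a situation in which one round of the process is easy to compute: a few vertices convert their neighbours, and nothing else happens.
In Section \ref{sec:period} we arrange for such a round to rotate a configuration around a ring of length $n \geq 6$. The period is then exactly $n$.

The proof uses no earlier result, but two of its ideas are borrowed.
The first is to replace vertices by cliques joined by matchings.
This is used in \cite[Theorem 2.8]{BDN18} to obtain period $2$.
Epperlein and \v{S}v\'igler \cite{ES18} use it to obtain every period for imitation in generic social-dilemma games with averaged payoffs; there cooperation spreads along a chain of cliques and is then reset.
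The second is to obtain periodicity from a travelling pattern, as with a pulse circulating in a ring of excitable tissue \cite{WR46} or the ``walkers'' of spatial games (see \cite[Chapter 9]{N06} and the introduction of \cite{ES18}).

\section{Preliminary Results}\label{sec:prelim}

Let $X$ be a configuration of a graph $H$.
An \emph{ally} of a vertex is a neighbour with the same strategy, and a \emph{leader} is a vertex with exactly one ally.
We call $X$ \emph{orderly} if
\begin{enumerate}
\item[(i)] every vertex that is not a leader has at least two allies;
\item[(ii)] every edge between a collaborator and a defector is incident with a leader; and
\item[(iii)] distinct leaders have disjoint closed neighbourhoods.
\end{enumerate}
For orderly $X$, let $X'$ be the configuration obtained when each leader gives its strategy to its whole closed neighbourhood and all other vertices are left unchanged.
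This is well-defined by (iii).

Leaders have the fewest allies, so they are the most powerful vertices provided that they win their votes.
To make them win we pass to the cartesian product $H \square K_m$.
Its vertices are the pairs $(x,j)$ with $x \in V(H)$ and $1 \leq j \leq m$, and
\[
N[(x,j)] = \{(x,1), \dots, (x,m)\} \cup \{(y,j) : xy \in E(H)\}.
\]
The \emph{lift} of $X$ is the configuration of $H \square K_m$ that gives each vertex $(x,j)$ the strategy of $x$.

\begin{lemma}\label{lem:leaders}
Let $w \in \left[\frac12,1\right)$, let $H$ be a graph with maximum degree $\Delta$, and let $m$ be a positive integer with $\frac{m+1}{m+\Delta} > w$.
If $X$ is an orderly configuration of $H$, then one round of the $w$-power index process on $H \square K_m$ takes the lift of $X$ to the lift of $X'$.
\end{lemma}

\begin{proof}
The set $N[(x,j)]$ has at most $m + \Delta$ vertices.
If $x$ has $a$ allies, then exactly $m+a$ of these share the strategy of $(x,j)$.
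So when $x$ is a leader, the proportion on its side is greater than $w$, and the proportion on the other side is less than $1-w \leq w$.
Its side therefore wins at $(x,j)$, whether $x$ is a collaborator or a defector.
Together with (i), this gives
\[
p(x,j) = \frac{1}{m+1} \mbox{ if $x$ is a leader,} \qquad p(x,j) \leq \frac{1}{m+2} \mbox{ otherwise.}
\]

Suppose $N[x]$ contains a leader $u$. By (iii) it contains no other.
The most powerful vertices of $N[(x,j)]$ are then those with first coordinate $u$, and so $(x,j)$ adopts the strategy of $u$.
Suppose instead that $N[x]$ contains no leader.
By (ii) all vertices of $N[(x,j)]$ have the same strategy, and so $(x,j)$ does not change.
\end{proof}

\section{Periodicity Results}\label{sec:period}

In this section we find an orderly configuration $X$ for which $X'$ is a rotation of $X$.

Fix a graph $S$ and an integer $n \geq 6$.
Let $B$ be obtained from $S$ by adding a triangle and joining its three vertices to every vertex of $S$.
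Then $B$ has at least three vertices and minimum degree at least two.
Form $H$ from a cycle $v_0v_1 \cdots v_{n-1}v_0$ and $n$ disjoint copies of $B$, with vertex sets $B_0, \dots, B_{n-1}$, by joining each $v_i$ to every vertex of $B_i$.
(This is the \emph{corona} of the cycle with $B$ \cite{FH70}.)
Subscripts of $v$ and $B$ are taken modulo $n$.

For $t \geq 0$, let $X_t$ be the configuration of $H$ whose set of collaborators is
\[
\{v_{t+1}, v_{t+2}, v_{t+3}\} \cup B_t \cup B_{t+1} \cup B_{t+2}.
\]
The copies of $B$ lag one step behind the cycle, and this lag sets the direction of travel.
Figure~\ref{fig:ring} shows $X_0$ and $X_1$.

\begin{figure}[ht]
\centering
\begin{tabular}{c@{\qquad}c}
\ringpicture{0/white/black,1/black/black,2/black/black,3/black/white,4/white/white,5/white/white}{0}{3}
&
\ringpicture{0/white/white,1/white/black,2/black/black,3/black/black,4/black/white,5/white/white}{1}{4}
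\\
$X_0$ & $X_1$
\end{tabular}
\caption{The case $n=6$ and $B = K_3$. Collaborators are black, leaders are circled, and the dashed half-edges form the edge $v_5v_0$.}
\label{fig:ring}
\end{figure}

\begin{lemma}\label{lem:rotate}
For every $t \geq 0$, the configuration $X_t$ is orderly and $X_t' = X_{t+1}$.
\end{lemma}

\begin{proof}
By the rotational symmetry of $H$ we may assume $t = 0$.
The edges between collaborators and defectors are those from $v_0$ to $\{v_1\} \cup B_0$ and those from $v_3$ to $\{v_4\} \cup B_3$.
Hence the only ally of $v_0$ is $v_{n-1}$, and the only ally of $v_3$ is $v_2$.
Every other $v_i$ has all of $B_i$ as allies, and every vertex in a copy of $B$ has at least two allies in that copy.
So the leaders are $v_0$ and $v_3$, and (i) and (ii) hold.
Since $n \geq 6$, the sets
\[
N[v_0] = \{v_{n-1}, v_0, v_1\} \cup B_0 \quad \mbox{and} \quad N[v_3] = \{v_2, v_3, v_4\} \cup B_3
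\]
are disjoint, which is (iii).

The leader $v_0$ turns $\{v_1\} \cup B_0$ into defectors, and the leader $v_3$ turns $\{v_4\} \cup B_3$ into collaborators.
The set of collaborators becomes $\{v_2,v_3,v_4\} \cup B_1 \cup B_2 \cup B_3$, and so $X_0' = X_1$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $w \in \left[\frac12,1\right)$, let $S$ be a graph and let $n \geq 6$ be an integer.
There is a connected graph $G$ with $S$ as an induced subgraph, and an initial configuration $C_0$ of $G$, for which the $w$-power index process is periodic with period exactly $n$.
\end{theorem}

\begin{proof}
Let $H$ be as above, with maximum degree $\Delta$.
As $w < 1$, we can choose a positive integer $m$ with $\frac{m+1}{m+\Delta} > w$.
The graph $G = H \square K_m$ is connected, and it contains $H$, and hence $S$, as an induced subgraph.
Let $C_0$ be the lift of $X_0$.
By Lemmas \ref{lem:leaders} and \ref{lem:rotate}, $C_t$ is the lift of $X_t$ for every $t$.
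The $n$ sets $\{v_{t+1},v_{t+2},v_{t+3}\}$ with $0 \leq t < n$ are distinct, and $X_{t+n} = X_t$.
Therefore $C_s = C_t$ if and only if $s \equiv t \pmod n$.
\end{proof}

Taking $n = \max\{k,6\}$ gives the theorem of Barrett, Duffy and Nowakowski.

\begin{corollary}[{\cite[Theorem 3.6]{BDN18}}]
Let $w \in \left[\frac12,1\right)$ and let $k$ be a positive integer.
Every graph is an induced subgraph of a graph on which the $w$-power index process, from a suitable initial configuration, becomes periodic with period at least $k$.
\end{corollary}

\section{Discussion}

With $b = |V(S)|+3$, the graph $G$ of Theorem \ref{thm:main} has $nm(b+1)$ vertices and maximum degree $m+b+1$.
The choice of $m$ depends only on $w$ and $b$.
So for fixed $w$ and $S$ the degrees are bounded and the number of vertices is linear in the period.
For $w = \frac12$ and no prescribed subgraph we may take $b = 3$ and $m = 4$, which gives maximum degree $8$.
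In that case the construction of \cite{BDN18} has two features that ours does not recover: its maximum degree is $4$, and it simulates Rule 90.

Some growth of the degree as $w$ approaches $1$ is unavoidable (compare \cite[Theorem 2.6]{BDN18}).
If a graph has maximum degree $\Delta$ and $w \geq \frac{\Delta}{\Delta+1}$, then every defector has positive power and each of its collaborating neighbours has none.
No defector ever changes strategy, and so the process becomes stable.
It would be interesting to know, for each $w$, the least maximum degree that allows arbitrarily long periods.

\end{document}
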